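\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\flin}{f^{\mathrm{lin}}}
\newcommand{\fsgd}{f^{\mathrm{sgd}}}
\newcommand{\Vmb}{\mathbb{V}^{\mathrm{mb}}}

\title{When Minibatch Noise Overtakes Kernel Noise in\\ Ensembles of Wide Shallow Softplus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
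An ensemble of neural networks reports its uncertainty through the variance of its members' predictions. At large width $h$, Kobayashi, Vilimelis Aceituno and von Oswald traced this variance to a functional noise of order $1$ and a kernel noise of order $1/h$. They hypothesized that these matter more than the noise of stochastic gradient descent (SGD) when training is nearly linear. We determine how far this holds for one-hidden-layer softplus networks trained on the squared loss by constant-step SGD, with independent minibatches and no momentum. The training set is fixed, has a nonzero label vector, and has distinct inputs that lie in a proper subspace and give positive tangent kernel entries. Let $\alpha>0$ be the moment order up to which linearized SGD is stable. For all but finitely many learning rates and almost every test input, the variance caused by the minibatches is $h^{\max\{-2,\,1-\alpha/2\}+o(1)}$, counting only runs that stay in the lazy regime. It therefore exceeds the kernel noise when $\alpha<4$, which includes mean-square stable learning rates, and it diverges with the width when $\alpha<2$. The lower bound comes from showing that a transient spike of height $R$ in the residuals can shift the final prediction by order $R^3/h$. We also find the ensemble size at which the effect appears.
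\end{abstract}

\section{Introduction}

A learning system that acts on its predictions needs to know when to distrust them. A common way to find out is to train several networks independently and measure how much they disagree \cite{laksh}. The members of such an ensemble differ in their initial weights and in the minibatches they see. To interpret their disagreement, one has to know which of the two it reflects.

The neural tangent kernel (NTK) makes the first source tractable \cite{jacot,lee,he}. Kobayashi et al.\ \cite{koba} split the predictive variance of a linearly trained ensemble of width $h$ into a functional noise term of order $1$, terms of order $1/h$ due to kernel noise, and a remainder of order $1/h^2$. Assuming a bound on the movement of the kernel, they showed that nonlinear gradient flow changes the empirical variance by $\cO_p(1/h)$. They then observed almost no difference between gradient descent and SGD, and hypothesized that the initialization noises are the more important ones in nearly linear training \cite[Section 3.2.2]{koba}. The linearized model supports this, since whenever SGD fits the data its final prediction is independent of the minibatches.

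Two lines of work bear on the hypothesis. The first expands wide networks beyond linear order \cite{huang,dyer,pdlt} and finds corrections of order $1/h$, which depend on the training algorithm \cite{pdlt}. Relatedly, order effects between gradient steps are described by Lie brackets \cite{dherin,sweeney}. This suggests a minibatch variance of order $1/h^2$. The second line treats SGD as a product of random matrices \cite{kesten}. It gives stability criteria \cite{maying,chemnitz}, and heavy tails for the stationary law of SGD when the gradient noise persists \cite{gurbuz,hodg}. Closest to us, Gess and Heydecker \cite{gess} prove that loss spikes, studied empirically in \cite{zhu}, are polynomially likely in wide linear and certain ReLU networks with scalar input and zero labels. These results do not say how much a spike changes the prediction at a new input once the training loss has returned to zero.

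We answer that question for one-hidden-layer softplus networks, under Assumption \ref{ass} below, for all but finitely many learning rates and almost every test input. The answer depends on one number, the index $\alpha$ up to which the moments of linearized SGD are stable. We make three contributions.
\begin{itemize}
\item For $0<\alpha<\infty$, we show that the gap between the trained network and its linearization has a power-law tail of index $\alpha/3$, up to a width-dependent cutoff. The main step is to prove that the cubic effect of a spike does not cancel as the spike recedes.
\item We determine the width exponent of the minibatch variance over lazy runs for every $\alpha>0$. The hypothesis of \cite{koba} holds for this variance when $\alpha>4$ and fails when $\alpha<4$. It fails on runs that fit the data exactly and whose NTK moves by $o(1)$.
\item We find the polynomial ensemble sizes at which the empirical variance stops following the kernel description.
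\end{itemize}

\section{Ensembles trained with minibatches and their relation to kernels}

We use the one-hidden-layer softplus network of \cite{koba}. With the scale factors absorbed into $\phi$ and $\tilde x$, it reads
\begin{equation}
f(x,\theta)=a_0+\frac1{\sqrt h}\sum_{i=1}^h g_x(\vartheta_i),\qquad g_x(a,w)=a\,\phi(w\cdot\tilde x),
\end{equation}
where $x\in\R^d$, $\tilde x=(\sqrt{2/d}\,x,1)$, $\phi(z)=\sqrt2\log(1+e^z)$ and $\vartheta_i=(a_i,w_i)$. All parameters are trained, and the entries of $\theta_0$ are independent standard Gaussians.

The training set has inputs $\cX=(x_1,\dots,x_N)$ and labels $\cY\in\R^N$. It stays fixed as $h\to\infty$. The NTK is $\Theta_\theta(x,x')=\nabla f(x,\theta)\cdot\nabla f(x',\theta)$. We write $\bar\Theta=\E\Theta_{\theta_0}$ and $G=\bar\Theta(\cX,\cX)$, and we denote the batch size by $b$.

\begin{assumption}\label{ass}
The training inputs are distinct and do not span $\R^d$. All entries of $G$ are positive, $\cY\neq0$, and $1\le b<N$.
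\end{assumption}

This assumption is in force throughout. The conditions on the inputs hold, for example, for distinct images with nonnegative pixels if $N<d$ or if some pixel is zero in all of them. The matrix $G$ is positive definite (Appendix \ref{app:nondeg}). On $\R^N$ we use the norm $|S|=(S^TGS)^{1/2}$ and the associated operator norm.

As in \cite{koba}, we consider the \emph{standard} model $f_t=f(\cdot,\theta_t)$ and the \emph{centered} model $f_t=f(\cdot,\theta_t)-f(\cdot,\theta_0)$. Statements apply to both unless we say otherwise. Linear training ends at
\[
\flin(x)=f_0(x)+\cQ_{\theta_0}(x,\cX)(\cY-f_0(\cX)),\qquad \cQ_{\theta_0}(x,\cX)=\Theta_{\theta_0}(x,\cX)\Theta_{\theta_0}(\cX,\cX)^{-1},
\]
with a pseudo-inverse if needed. Let $\bar\cQ(x,\cX)=\bar\Theta(x,\cX)G^{-1}$. For a function $F$ of the input, put $\mu_xF=F(x)-\bar\cQ(x,\cX)F(\cX)$. The functional noise and pure kernel noise terms of \cite{koba} are
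\[
\V^a(x)=\V[\mu_xf(\cdot,\theta_0)],\qquad \V^c(x)=\V[\mu_x\Theta_{\theta_0}(\cdot,\cX)G^{-1}\cY].
\]
Neither $\V^a$ nor $h\V^c$ depends on $h$. These are the leading terms for the standard and the centered model respectively.

Let $B_0,B_1,\dots$ be independent uniform subsets of $\{1,\dots,N\}$ of size $b$, and let $I_B$ be the diagonal indicator matrix of $B$. SGD with learning rate $\eta$ is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t+\sum_{j=1}^Nu_{t,j}\nabla f(x_j,\theta_t),\qquad u_t=-\eta I_{B_t}(f_t(\cX)-\cY).
\end{equation}

\subsection{Stability of \emph{linearly trained} ensembles}

Write the residual as $f_t(\cX)-\cY=GS_t$. At infinite width,
\[
S_t=\Pi_tS_0,\qquad \Pi_t=M_{B_{t-1}}\cdots M_{B_0},\qquad M_B=I-\eta I_BG.
\]
We define the \emph{stability index} by
\begin{equation}
\kappa(s)=\lim_{t\to\infty}(\E\|\Pi_t\|^s)^{1/t},\qquad \alpha=\sup\{s>0:\kappa(s)<1\},
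\end{equation}
with $\sup\emptyset=0$. It depends only on $G$, $b$ and $\eta$. If $\alpha>0$, linearized SGD converges almost surely. The condition $\alpha>2$ is exponential stability in mean square. Let $\eta_0=2/\max_B\lambda_{\max}(G_{BB})$ be the learning rate above which some batch amplifies the residual.

\begin{proposition}\label{prop:index}
Suppose that $b\ge2$ or that the diagonal entries of $G$ are not all equal. Then $\eta\mapsto\alpha\in[0,\infty]$ is continuous, $\alpha=\infty$ exactly when $\eta\le\eta_0$, and $\alpha=0$ for large $\eta$.
\end{proposition}

The proof is in Appendix \ref{app:index}. On every such dataset, each open range of $\alpha$ discussed below thus occurs for a nonempty open set of learning rates.

Let $v_B$ be the positive top eigenvector of $G_{BB}$, extended by zeros. We call $\eta$ \emph{regular} if the following hold for all batches $B,B'$:
\begin{itemize}
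\item[(R1)] No product of one, two or three eigenvalues of $I-\eta G_{BB}$, with repetitions allowed, equals $1$.
\item[(R2)] $v_B^TGM_{B'}v_B\ne0$.
\end{itemize}
These conditions exclude the roots of finitely many nonzero polynomials in $\eta$, so all but finitely many learning rates are regular.

\subsection{Predictive distribution of ensembles \emph{trained with SGD}}

A run that diverges, or that leaves the linear regime, would be a poor counterexample to a hypothesis about nearly linear training. We therefore work on the event
\[
\cA=\{U\le\ell\},\qquad U=\sum_{t\ge0}|u_t|,\qquad \ell=\frac{\sqrt h}{\log h},
\]
and call such runs \emph{lazy}. Almost surely, a lazy run converges to a function $\fsgd$ with $\fsgd(\cX)=\cY$. Outside a set of initializations of superpolynomially small probability, its NTK at the training inputs and at a given test input moves by $\cO(1/\log h)$ (Lemma \ref{lem:lazy}).

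Let $D(x)=\fsgd(x)-\flin(x)$. Below, $h$ is sufficiently large. The constants $c,C>0$ may depend on the data, on $b$, $\eta$ and $x$, and on the exponents $s,s'$.

\begin{proposition}\label{prop:tail}
Let $\eta$ be regular and $0<s<\alpha$.
\begin{itemize}
\item[(a)] We have $\Pb(\cA^c)\le C\ell^{-s}$. For every $x$ and all $1\le\lambda\le h^{3/2}$,
\[
\Pb\big(\cA,\ h|D(x)|\ge\lambda\big)\le C\lambda^{-s/3}.
\]
\item[(b)] If $\alpha<s'<\infty$, then for Lebesgue-almost every $x$ and all $1\le\lambda\le h^{3/2}/\log^{15}h$,
\[
\Pb\big(\cA,\ h|D(x)|\ge\lambda\big)\ge c\lambda^{-s'/3}.
\]
\end{itemize}
\end{proposition}

To isolate the minibatch noise, train two networks from the \emph{same} random $\theta_0$ with independent batches. They share both their functional noise and their kernel noise. With subscripts marking the two runs, set
\begin{align*}
\Vmb(x)&=\tfrac12\E\big[(\fsgd_1(x)-\fsgd_2(x))^2\,\mathbf 1_{\cA_1\cap\cA_2}\big],\\
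\Vmb_{\mathrm{clip}}(x)&=\tfrac12\E\min\big\{1,(\fsgd_1(x)-\fsgd_2(x))^2\big\}.
\end{align*}
Without the indicator, the first quantity would be $\E\,\V[\fsgd(x)\mid\theta_0]$. Keeping the other runs can only increase it. In the second quantity, runs that are not lazy may be assigned arbitrary predictions. Our main result is the following.

\begin{proposition}\label{prop:var}
Let $\eta$ be regular with $\alpha>0$. For almost every $x$:
\begin{itemize}
\item[(a)] If $\alpha\le6$, then
\[
\Vmb(x)=h^{1-\alpha/2+o(1)},\qquad \Vmb_{\mathrm{clip}}(x)=h^{-\alpha/3+o(1)}.
\]
\item[(b)] If $6<\alpha\le\infty$, then $c\,h^{-2}\le\Vmb(x)\le Ch^{-2}$. For the centered model with $\alpha=\infty$, the lower bound requires $\cY$ to avoid a finite union of hyperplanes.
\end{itemize}
\end{proposition}

Both propositions are proved in Appendix \ref{app:main}. Comparing with the terms of \cite[Proposition 2.2]{koba} gives four regimes.
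\begin{center}
\begin{tabular}{ll}
\toprule
Stability index & Minibatch variance $\Vmb$\\
\midrule
$\alpha>6$ & of the order $h^{-2}$ of their remainder\\
$4<\alpha<6$ & larger than the remainder, but $o(1/h)$\\
$2<\alpha<4$ & larger than all kernel noise terms, but $o(1)$\\
$0<\alpha<2$ & larger than the functional noise, and divergent in $h$\\
\bottomrule
\end{tabular}
\end{center}

The exponents arise as follows. A run of unfavorable batches raises the residual to height $R$ with probability about $R^{-\alpha}$, as in the scalar model of \cite{gess}. The residual then returns to zero, but the neurons do not retrace their paths. We show that
\begin{equation}\label{eq:informal}
hD(x)=\sum_{t\ge0}q_x(S_t,u_t)+\text{error}
\end{equation}
for an explicit cubic form $q_x$, with an error that is small compared with $R^3$. This gives the index $\alpha/3$. Spikes of height $R$ contribute about $R^{6-\alpha}/h^2$ to the variance, and $R$ ranges from $1$ to nearly $\sqrt h$.

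The difficulty is that the sum in \eqref{eq:informal} has no sign and could telescope. At a training input it vanishes identically. We rule out cancellation in two steps. First, we use the complex poles of $\phi'$ to show that the sum, as a function of $x$, determines $\sum_tS_{t,k}u_{t,k}^2$ for each $k$. Second, we show that when $\eta>\eta_0$ at least one of these $N$ sums is random, whichever nonzero residual the run starts from.

\section{Disentangling the three noise sources in finite ensembles}

In practice one observes the empirical variance $\hat\V$ of $K$ members with independent initializations and batches. If $K$ is fixed and $\alpha>0$, Proposition \ref{prop:tail}(a) gives
\[
\hat\V[\fsgd(x)]-\hat\V[\flin(x)]=\cO_p(1/h).
\]
In our setting, the estimate behind \cite[Proposition 2.3]{koba} therefore extends to SGD, with no assumption on the movement of the kernel. A larger ensemble eventually contains a member that went through a high spike.

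\begin{proposition}\label{prop:ens}
Let $\eta$ be regular with $\alpha>0$. Let $K=\lceil h^\gamma\rceil$ with $0<\gamma<\alpha/2$, and put $\omega=\gamma\max\{6/\alpha-1,0\}$. With probability tending to one, all members are lazy. For almost every $x$, the following limits hold in probability.
\begin{itemize}
\item[(a)] For centered models, $h\hat\V[\fsgd(x)]$ tends to the constant $h\V^c(x)$ if $\omega<1$, and to infinity if $\omega>1$.
\item[(b)] For standard models, $\hat\V[\fsgd(x)]$ tends to $\V^a(x)$ if $\omega<2$, and to infinity if $\omega>2$.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:ens}. Centering was proposed in \cite{koba} as a way to isolate the kernel noise. For $\alpha\ge4$ it does so at all these ensemble sizes. For $\alpha<4$ it does so below the size $h^{\alpha/(6-\alpha)}$ and fails above it. For $\alpha<2$, even the infinite-width variance $\V^a$ fails to describe a standard ensemble above the size $h^{2\alpha/(6-\alpha)}$. These thresholds can grow slowly with the width. At $\alpha=1/2$ they are $h^{1/11}$ and $h^{2/11}$, while all members remain lazy for $\gamma<1/4$.

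\section{Conclusion}

For wide shallow softplus networks under Assumption \ref{ass}, we have located the point at which minibatch noise can no longer be left out of the first-order predictive variance. The threshold is stability of the fourth moment of linearized SGD. Zero training loss, a nearly constant NTK and mean-square stability do not together suffice.

The results are asymptotic in the width for a fixed dataset, and the $o(1)$ in the exponents leaves the boundary cases $\alpha=2$ and $\alpha=4$ undecided. We do not treat deeper networks, random reshuffling or momentum. The experiments of \cite{koba} use momentum, so we make no claim about their regime. Extending the non-cancellation argument to momentum is a natural next step.

\begin{thebibliography}{99}
\bibitem{laksh} B. Lakshminarayanan, A. Pritzel and C. Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. NeurIPS, 2017.
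\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{lee} J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein and J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.
\bibitem{he} B. He, B. Lakshminarayanan and Y. W. Teh. Bayesian deep ensembles via the neural tangent kernel. NeurIPS, 2020.
\bibitem{koba} S. Kobayashi, P. Vilimelis Aceituno and J. von Oswald. Disentangling the predictive variance of deep ensembles through the neural tangent kernel. NeurIPS, 2022. arXiv:2210.09818.
\bibitem{huang} J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. ICML, 2020.
\bibitem{dyer} E. Dyer and G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. ICLR, 2020.
\bibitem{pdlt} D. A. Roberts, S. Yaida and B. Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.
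\bibitem{dherin} B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. Preprint, 2023.
\bibitem{sweeney} J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
\bibitem{kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.
\bibitem{maying} C. Ma and L. Ying. On linear stability of SGD and input-smoothness of neural networks. NeurIPS, 2021.
\bibitem{chemnitz} D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
\bibitem{gurbuz} M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.
\bibitem{hodg} L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.
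\bibitem{gess} B. Gess and D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
\bibitem{zhu} L. Zhu, C. Liu, A. Radhakrishnan and M. Belkin. Catapults in SGD: spikes in the training loss and their impact on generalization through feature learning. arXiv:2306.04815, 2023.
\bibitem{feng} D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: general matrices. \emph{Israel J. Math.} 170, 2009.
\bibitem{feff} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10, 1994.
\bibitem{halp} I. Halperin. The product of projection operators. \emph{Acta Sci. Math. (Szeged)} 23, 1962.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Random matrix products and proof of Proposition \ref{prop:index}}\label{app:index}

This subsection adapts known tools: quasi-multiplicativity of irreducible matrix families \cite{feng}, and moment arguments for SGD \cite{chemnitz,gess}. We prove the versions that we need.

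The matrix $M_B$ is self-adjoint for the inner product $S^TGS'$. It acts as $I-\eta G_{BB}$ on vectors supported on $B$. It acts as the identity on their orthogonal complement $\{S:(GS)_j=0\text{ for }j\in B\}$, and we write $P_B$ for the orthogonal projection onto this complement.

When $\eta>\eta_0$, fix a batch $B_*$ with $\rho=1-\eta\lambda_{\max}(G_{B_*B_*})<-1$ and put $v=v_{B_*}$. By Perron's theorem, $\rho$ is a simple eigenvalue of $M_{B_*}$. The other eigenvalues lie in $(\rho,1]$, and $Gv$ has positive entries. Write $m_t(s)=\E\|\Pi_t\|^s$.

\begin{lemma}\label{lem:prod}
The matrices $M_B$ have no common invariant subspace other than $\{0\}$ and $\R^N$. For $s>0$, with constants locally uniform in $\eta$,
\begin{equation}\label{eq:quasi}
\sum_{n=0}^2\E|\Pi_{t+n}S|^s\ge c\,m_t(s)|S|^s,\qquad \kappa(s)^t\le m_t(s)\le C\kappa(s)^t.
\end{equation}
Moreover, $\kappa(s)<1$ if and only if $s<\alpha$. If $\eta>\eta_0$, then $\kappa(s)>1$ if and only if $s>\alpha$.
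\end{lemma}

\begin{proof}
Since $1\le b<N$, the $I_B$ span the diagonal matrices. Hence the span of $I$ and the $M_B$ contains every $e_je_j^TG$. If $S\ne0$, then $(GS)_j\ne0$ for some $j$, and $e_ke_k^TGe_je_j^TGS$ is a nonzero multiple of $e_k$ for every $k$. So the vectors $MS$ span $\R^N$ as $M$ ranges over products of at most two of the $M_B$. This proves the first claim. By compactness it also gives
\begin{equation}\label{eq:steer}
\max_M|AMS|\ge c\|A\||S|\qquad\text{for all matrices }A\text{ and vectors }S.
\end{equation}
Taking $A$ distributed as $\Pi_t$ gives the first inequality in \eqref{eq:quasi}. Apply it to $\Pi_{t'}S$, where $S$ is a unit vector attaining $\|\Pi_{t'}\|$. This gives $m_{t+t'}\ge c\,m_tm_{t'}$. Also $m_{t+t'}\le m_tm_{t'}$, so Fekete's lemma gives the rest of \eqref{eq:quasi}.

For $r<s$ we have $\kappa(r)\le\kappa(s)^{r/s}$ and $\kappa(s)\le C^{s-r}\kappa(r)$. It follows that $\kappa(s)<1$ exactly when $s<\alpha$, and that $\kappa(s)>1$ implies $s>\alpha$.

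Finally, suppose that $\eta>\eta_0$, $s>\alpha$ and $\kappa(s)\le1$. Take $r\in(\alpha,s)$. Then $m_t(r)\ge1$ and $1\le m_t(s)\le C$ for all $t$. H\"older's inequality gives $\Pb(\|\Pi_t\|\ge1/2)\ge p>0$ for all $t$. So with probability at least $p$, we have $\|\Pi_t\|\ge1/2$ infinitely often.

Fix $R$. At each such time, \eqref{eq:steer} with $A$ a power of $M_{B_*}$ provides a string of batches, of length bounded in terms of $R$, that raises the norm above $R$. By the conditional Borel--Cantelli lemma, $\tau=\min\{t:\|\Pi_t\|\ge R\}$ is finite with probability at least $p$. Applying \eqref{eq:quasi} at time $\tau$ gives
\[
3C\ge\sum_{n=0}^2m_{t+n}(s)\ge cR^s\,\Pb(\tau\le t).
\]
Letting $t\to\infty$ and then $R\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
Let $\eta\le\eta_0$, so that $\|M_B\|\le1$ for all $B$. All $M_B$ are isometries only if $\eta G_{BB}=2I$ for all $B$, which the hypothesis excludes. The kernels of the nonnegative quadratic forms $|S|^2-\E|\Pi_tS|^2$ decrease to a proper invariant subspace, hence to $\{0\}$. Thus $\E|\Pi_tS|^2\le(1-c)|S|^2$ for some $t$ and all $S$. Therefore $\kappa(s)\le\kappa(2)<1$ for $s\ge2$, and $\alpha=\infty$.

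If $\eta>\eta_0$, then $\kappa(s)\ge\binom Nb^{-1}|\rho|^s$, so $\alpha<\infty$. For large $\eta$, all $|\det M_B|\ge1$, so $\alpha=0$. By \eqref{eq:quasi}, $\kappa(s)$ is continuous in $\eta$. For $0<s<\infty$, the sets $\{\alpha>s\}=\{\kappa(s)<1\}$ and $\{\alpha<s\}=\{\kappa(s)>1\}$ are therefore open, which proves continuity.
\end{proof}

If all $M_B$ are isometries, then $\alpha=0$. So $0<\alpha<\infty$ implies $\eta>\eta_0$ under Assumption \ref{ass} alone.

A \emph{$\delta$-trajectory} is a sequence in which $S_0\ne0$ is deterministic, $S_t$ is a function of $B_0,\dots,B_{t-1}$, and
\[
|S_{t+1}-M_{B_t}S_t|\le\delta|S_t|.
\]
Its \emph{steps} are $u_t=(M_{B_t}-I)S_t$. We call it \emph{linear} if $\delta=0$.

\begin{lemma}\label{lem:pert}
The following hold uniformly over $\delta$-trajectories with $\delta$ small enough.
\begin{itemize}
\item[(a)] If $0<s<\alpha$, then $\E(\sum_{t\ge n}|S_t|)^s\le Ce^{-cn}|S_0|^s$. Moreover, $\sum_t|S_t-\Pi_tS_0|/|S_0|\to0$ in probability as $\delta\to0$.
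\item[(b)] If $\eta>\eta_0$, $s'>\alpha$ and $R\ge2$, then $\tau_R=\min\{t:|S_t|\ge R|S_0|\}$ satisfies $\Pb(\tau_R\le C\log R)\ge cR^{-s'}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\delta\le1$ and each fixed $n$,
\begin{equation}\label{eq:block}
|S_{t+n}-M_{B_{t+n-1}}\cdots M_{B_t}S_t|\le C_n\delta|S_t|.
\end{equation}

(a) Choose $n_0$ with $m_{n_0}(s)\le1/4$. For small $\delta$, \eqref{eq:block} gives $\E|S_{t+n_0}|^s\le\frac12\E|S_t|^s$. Sum the resulting geometric bounds, using Minkowski's inequality if $s\ge1$ and subadditivity of $y\mapsto y^s$ if $s<1$. For the second claim, use \eqref{eq:block} on a fixed initial segment and the first claim on the rest.

(b) Since $\kappa(s')>1$, \eqref{eq:quasi} provides bounded integers $n(S)\ge1$ with $\E|\Pi_{n(S)}S|^{s'}\ge3|S|^{s'}$. Set $t_0=0$ and $t_{l+1}=t_l+n(S_{t_l})$. For small $\delta$, the sequence $2^{-l}|S_{t_l}|^{s'}$ is a submartingale by \eqref{eq:block}. Let $L$ be the first $l$ with $|S_{t_l}|\ge R|S_0|$, and let $l_0=\lceil s'\log_2R\rceil+1$. Optional stopping gives
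\[
1\le(CR)^{s'}\Pb(L\le l_0)+2^{-l_0}R^{s'}.
\]
The last term is at most $1/2$, and $\tau_R\le t_L\le CL$.
\end{proof}

\subsection{Discrepancy between the trained and the linearized network}

Fix $x$. Write $\epsilon=h^{-1/2}$, $\langle\vartheta\rangle=1+\|\vartheta\|$ and $U_t=\sum_{t'<t}|u_{t'}|$. The letter $p$ ranges over $\{x,x_1,\dots,x_N\}$. At initialization, define
\[
\Xi=1+|a_0|+\max_\psi\Big|\epsilon\sum_{i=1}^h(\psi(\vartheta_i)-\E\psi)\Big|.
\]
The maximum is over $\psi=\langle\vartheta\rangle^5$ and over all full contractions of at most four tensors $\nabla^ng_p$ with $0\le n\le3$. This is a finite family of functions of polynomial growth. Hence every moment of $\Xi$ is bounded uniformly in $h$, and the event $\cG=\{\Xi\le\ell\}$ fails with superpolynomially small probability.

Recall that $S_t=G^{-1}(f_t(\cX)-\cY)$, so that $u_t=(M_{B_t}-I)S_t$ and $|S_0|\le C\Xi$. Let $\tilde S_t$ equal $S_t$ up to and including the first time at which $U_t>\ell$, and let it follow the linear recursion afterwards. Let $\tilde U$ be the sum of the norms of its steps. Then $\cA=\{\tilde U\le\ell\}$, and on this event $\tilde S=S$ and $\tilde U=U$.

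\begin{lemma}\label{lem:lazy}
On $\cA$, the parameters converge and $S_t\to0$ almost surely. On $\cG$, whenever $\epsilon U_{t+1}\le1$,
\begin{equation}\label{eq:step}
|S_{t+1}-S_t-u_t|\le C\epsilon(\Xi+U_{t+1})|u_t|.
\end{equation}
On $\cA\cap\cG$, the NTK at the inputs $p$ moves by $\cO(1/\log h)$. Given $\theta_0\in\cG$, the sequence $\tilde S$ is a $(C/\log h)$-trajectory, and for $0<s<\alpha$,
\begin{equation}\label{eq:Umom}
\E[\tilde U^s\mid\theta_0]\le C\Xi^s.
\end{equation}
\end{lemma}

\begin{proof}
The derivatives of $g_p$ of orders one to four are bounded by $C\langle\vartheta\rangle$. A single neuron evolves by $\vartheta^{t+1}=\vartheta^t+\epsilon\sum_ju_{t,j}\nabla g_{x_j}(\vartheta^t)$. So while $\epsilon U_t\le1$,
\begin{equation}\label{eq:move}
\langle\vartheta^t\rangle\le C\langle\vartheta^0\rangle,\qquad \sum_{t'<t}\|\vartheta^{t'+1}-\vartheta^{t'}\|\le C\epsilon U_t\langle\vartheta^0\rangle.
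\end{equation}
Thus the parameters converge on $\cA$. Since $u_t\to0$ and each index is drawn infinitely often, the limiting residual is zero.

On $\cG$ we have $h^{-1}\sum_i\langle\vartheta_i^0\rangle^5\le C$. Then \eqref{eq:move} gives $\|\nabla f(p,\theta)-\nabla f(p,\theta_0)\|\le C\epsilon U_t$ along the polygonal path from $\theta_0$ to $\theta_t$. This proves the claim about the NTK. Integrating over one segment gives $f_{t+1}(\cX)-f_t(\cX)=G_tu_t$ with $\|G_t-G\|\le C\epsilon(\Xi+U_{t+1})$, which is \eqref{eq:step}.

If $U_t\le\ell$, summing \eqref{eq:step} gives $|S_t|\le C\ell$, hence $U_{t+1}\le C\ell$. So \eqref{eq:step} applies at time $t$, and $\tilde S$ is a $(C/\log h)$-trajectory. Lemma \ref{lem:pert}(a) gives \eqref{eq:Umom}.
\end{proof}

We now expand to third order. The parity cancellation at second order is the one found in \cite{huang,dyer,pdlt}. Here we need a remainder that stays useful for $U$ nearly as large as $\sqrt h$.

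For $u\in\R^N$, let $X_u$, $H_u$ and $T_u$ be the first, second and third derivatives of $\sum_ju_jg_{x_j}$ at $\vartheta^0$. For a summable sequence $(u_t)$, put
\[
\Delta^1_t=\sum_{r<t}X_{u_r},\qquad \Delta^2_t=\sum_{r<t}H_{u_r}\Delta^1_r,\qquad \Delta^3_t=\sum_{r<t}\Big(H_{u_r}\Delta^2_r+\tfrac12T_{u_r}[\Delta^1_r,\Delta^1_r]\Big).
\]
With $\Delta^n=\Delta^n_\infty$, define
\begin{align*}
Y_1(p)&=\nabla g_p\cdot\Delta^1,\\
Y_2(p)&=\nabla g_p\cdot\Delta^2+\tfrac12\nabla^2g_p[\Delta^1,\Delta^1],\\
Y_3(p)&=\nabla g_p\cdot\Delta^3+\nabla^2g_p[\Delta^1,\Delta^2]+\tfrac16\nabla^3g_p[\Delta^1,\Delta^1,\Delta^1].
\end{align*}
Let $\E_\vartheta$ denote the Gaussian average over $\vartheta^0$, with all other arguments held fixed. Finally, set
\begin{equation}\label{eq:q}
\Gamma(S,u)=\tfrac12T_u[X_S,X_S]-H_{S+u}H_uX_S,\qquad q_x(S,u)=\mu_x\E_\vartheta[\nabla g_\cdot\cdot\Gamma(S,u)].
\end{equation}
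The function $q_x$ is a homogeneous cubic polynomial in $(S,u)$ that vanishes at $u=0$.

\begin{lemma}\label{lem:exp}
On $\cA\cap\cG$,
\begin{align}
hD(x)&=\epsilon\sum_{i=1}^h\mu_xY_2\big|_{\vartheta^0_i}+\E_\vartheta\mu_xY_3+\cO\big(\epsilon(\Xi+U)^4\big)\label{eq:exp1}\\
&=\sum_tq_x(S_t,u_t)+\cO\big(\Xi U^2+\epsilon(\Xi+U)^4\big).\label{eq:exp2}
\end{align}
In particular, $h|D(x)|\le C(\Xi+U)^3$.
\end{lemma}

\begin{proof}
For one neuron, put $\Lambda=\epsilon U\langle\vartheta^0\rangle$ and
\[
E_n=\sup_t\Big\|\vartheta^t-\vartheta^0-\sum_{1\le m\le n}\epsilon^m\Delta_t^m\Big\|.
\]
By \eqref{eq:move} and Taylor's formula for the update,
\[
E_0\le C\Lambda,\quad E_1\le C\Lambda E_0,\quad E_2\le C\Lambda(E_1+\Lambda^2),\quad E_3\le C\Lambda(E_2+\Lambda E_1+\Lambda^3).
\]
So $E_n\le C\Lambda^{n+1}$. Taylor's formula for $g_p$ now gives
\[
g_p(\vartheta^\infty)-g_p(\vartheta^0)=\epsilon Y_1+\epsilon^2Y_2+\epsilon^3Y_3+\cO(\epsilon^4U^4\langle\vartheta^0\rangle^5).
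\]

Each $Y_n$ is a combination of contractions of $n+1$ derivative tensors. Its coefficients are $\cO(U^n)$ and are the same for all neurons. Since $g_p$ is odd under the reflection $a\mapsto-a$, every contraction of three tensors is odd and has mean zero. Hence $\epsilon\sum_iY_2=\cO(\Xi U^2)$. Also $h^{-1}\sum_iY_3=\E_\vartheta Y_3+\cO(\epsilon\Xi U^3)$. These bounds hold for all sequences $u$ at once, so the dependence of $u$ on $\theta_0$ is harmless.

Summing over neurons and including the change of $a_0$, we get
\[
\fsgd(p)-f_0(p)=\Theta_{\theta_0}(p,\cX)\sum_tu_t+\frac1h\Big(\epsilon\sum_iY_2+\E_\vartheta Y_3+\cO(\epsilon\Xi U^3+\epsilon U^4)\Big).
\]
Apply the functional $F\mapsto F(x)-\cQ_{\theta_0}(x,\cX)F(\cX)$. It sends the left side to $D(x)$, because $\fsgd(\cX)=\cY$. It annihilates the first term on the right, and it differs from $\mu_x$ by $\cO(\epsilon\Xi)$. This proves \eqref{eq:exp1} and the final bound.

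For \eqref{eq:exp2}, let $\bar S_t=-\sum_{r\ge t}u_r$. Since $S_t\to0$, \eqref{eq:step} gives $|\bar S_t-S_t|\le C\epsilon(\Xi+U)U$. In particular, $|\bar S_0|\le C\Xi+C\epsilon(\Xi+U)U$. We have $\Delta^1_t=X_{\bar S_t}-X_{\bar S_0}$ and $\Delta^1=-X_{\bar S_0}$. Dropping $X_{\bar S_0}$ everywhere changes $\E_\vartheta Y_3$ by $\cO(|\bar S_0|U^2)$ and leaves only the term $\nabla g_p\cdot\Delta^3$. In that term, exchange the order of summation:
\[
\sum_tH_{u_t}\sum_{r<t}H_{u_r}X_{\bar S_r}=-\sum_rH_{\bar S_r+u_r}H_{u_r}X_{\bar S_r}.
\]
So $\Delta^3$ becomes $\sum_t\Gamma(\bar S_t,u_t)$. Since $q_x$ vanishes at $u=0$, replacing $\bar S_t$ by $S_t$ costs $\cO(\epsilon(\Xi+U)U^3)$ in total.
\end{proof}

\subsection{The cubic term does not cancel}\label{app:nondeg}

We separate the training inputs by the complex singularities of the activation, an idea used for network identification in \cite{feff}. The function $\phi$ extends holomorphically to $\mathbb C\setminus\{iy:y\in\R,\ |y|\ge\pi\}$, and $\phi'$ has simple poles of residue $\sqrt2$ at $\pm i\pi$.

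Write $z_j=w\cdot\tilde x_j$ and fix $k$. The $\tilde x_j$ are pairwise non-parallel, so there is a real $w_*$ with $w_*\cdot\tilde x_k=0$ and $w_*\cdot\tilde x_j\ne0$ for $j\ne k$. Put
\[
w(\zeta)=w_*+(i\pi+\zeta)\,\tilde x_k/\|\tilde x_k\|^2,
\]
and let $\zeta$ move from $-i\pi$ to $0$ along the imaginary axis. At $\pm w(\zeta)$, each $z_j$ with $j\ne k$ has a constant nonzero real part, so every $\phi^{(n)}(z_j)$ stays bounded. On the other hand, as $\zeta\to0$,
\begin{equation}\label{eq:pole}
\phi(z_k)=\cO\Big(\log\frac1{|\zeta|}\Big),\qquad \phi^{(n)}(z_k)\sim\sqrt2\,(-1)^{n-1}(n-1)!\,(\pm\zeta)^{-n}\quad(n\ge1).
\end{equation}
Let $\mathcal F$ be the algebra of real polynomials in the $z_j$ and the $\phi^{(n)}(z_j)$, $n\ge0$. Identities between such functions that hold for real $w$ continue along this path.

For example, suppose that $\sum_j\beta_j\phi(z_j)\equiv0$. Differentiating in the last coordinate of $w$ and using \eqref{eq:pole} gives $\beta_k=0$ for each $k$. So the matrix $(\E[\phi(z_j)\phi(z_k)])_{j,k}$ is positive definite. Both $G$ and the covariance of $f(\cX,\theta_0)$ dominate it.

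\begin{lemma}\label{lem:inj}
Let $\Psi\in\mathcal F$ and $J(x)=\E[\phi(w\cdot\tilde x)\Psi(w)]$. If $J$ is constant on a set of positive measure, then $J$ is constant on $\R^d$ and $\Psi(w)+\Psi(-w)\equiv0$.
\end{lemma}

\begin{proof}
Rotate so that the training inputs have first coordinate zero. Write $\tilde x=(r,y)$ with $y\in\R^{d-1}\times\{1\}$, and $w=(w_1,w')$. Then $\Psi$ depends only on $w'$. For $r\ne0$,
\[
J=\E\big[\Psi(w')\,(\phi*\mathcal N_{r^2})(w'\cdot y)\big],
\]
where $\mathcal N_{r^2}$ is the centered Gaussian density of variance $r^2$. This is the integral of $\phi(z)\Psi(w')$ against a nondegenerate Gaussian density in $(z,w')$ whose covariance is analytic in $(r,y)$. So $J$ is real analytic for $r\neq0$. It is also even in $r$ and continuous, hence constant on $\R^d$.

Differentiate in $r^2$ using the heat equation, and apply Fourier inversion. With $\chi(\omega)=\E[\Psi(w')\cos(\omega\cdot w')]$, we obtain
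\[
\int_0^\infty\widehat{\phi''}(\xi)\,\chi(\xi y)\,e^{-r^2\xi^2/2}\,d\xi=0\qquad\text{for all }r\ne0\text{ and all }y.
\]
Here $\widehat{\phi''}(\xi)=\sqrt2\,\pi\xi/\sinh(\pi\xi)>0$. Uniqueness of the Laplace transform gives $\chi(\xi y)=0$ for all real $\xi$. The points $\xi y$ are dense in $\R^d$, so $\chi\equiv0$. Finally, $\chi$ is the Fourier transform of the even part of $\Psi$ times the Gaussian density.
\end{proof}

\begin{lemma}\label{lem:ident}
Let $(S_t,u_t)$ and $(S'_t,u'_t)$ be summable sequences. Suppose that $\sum_tq_x(S_t,u_t)=\sum_tq_x(S'_t,u'_t)$ for all $x$ in a set of positive measure. Then
\[
\sum_tS_{t,k}u_{t,k}^2=\sum_tS'_{t,k}(u'_{t,k})^2\qquad\text{for every }k.
\]
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_t\Gamma(S_t,u_t)-\sum_t\Gamma(S'_t,u'_t)$, which is a finite combination of fixed vector fields. Put $\beta=G^{-1}(\E_\vartheta[\nabla g_{x_j}\cdot\Gamma])_j$ and $V=\Gamma-X_\beta$, with components $(V^a,V^w)$. The difference of the two sums of $q_x$ equals $\E_\vartheta[\nabla g_x\cdot V]-\sum_j\beta_j$. Gaussian integration by parts in $w$ gives
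\begin{equation}\label{eq:ibp}
\E_\vartheta[\nabla g_x\cdot V]=\E[\phi(w\cdot\tilde x)\Psi(w)],\qquad \Psi=\E_a\big[V^a+a\,w\cdot V^w-a\operatorname{div}_wV^w\big].
\end{equation}
Since $V^w$ is a combination of the vectors $\tilde x_j$, we have $\Psi\in\mathcal F$. By Lemma \ref{lem:inj}, $\Psi(w)+\Psi(-w)\equiv0$.

Evaluate this identity along $w(\zeta)$. The field $X_\beta$ contributes $\cO(|\zeta|^{-2})$. Each monomial of $\Gamma$ is a product of three derivatives of functions $g_{x_j}$, each of order at least one, of total order five. The divergence adds one derivative. By \eqref{eq:pole}, a contribution to $\Psi$ is $o(|\zeta|^{-6})$ unless it comes from the divergence, all five derivatives are in $w$, and all three factors have index $k$. The corresponding part of $\Gamma^w(S,u)$ is
\[
a^3\|\tilde x_k\|^4\Big(\tfrac12u_kS_k^2\,\phi'''\phi'^2-(S_k+u_k)u_kS_k\,\phi''^2\phi'\Big)(z_k)\;\tilde x_k.
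\]
At either pole $z_*=\pm i\pi$, both $\frac12\phi'''\phi'^2$ and $\phi''^2\phi'$ have leading term $2^{3/2}(z_k-z_*)^{-5}$. So the bracket has leading term $-2^{3/2}S_ku_k^2(z_k-z_*)^{-5}$. Using $\E a^4=3$, we find for both signs that
\[
\lim_{\zeta\to0}\zeta^6\,\Psi(\pm w(\zeta))=-30\sqrt2\,\|\tilde x_k\|^6\Big(\sum_tS_{t,k}u_{t,k}^2-\sum_tS'_{t,k}(u'_{t,k})^2\Big).
\]
The two limits are equal and sum to zero, so they vanish.
\end{proof}

For the rest of this subsection, $\eta$ is regular and $\alpha>0$. Then $\sum_t\|\Pi_t\|<\infty$ almost surely. Along the linear trajectory started at $S$, define the random homogeneous polynomials
\[
W_x(S)=\sum_tq_x(S_t,u_t),\qquad F^\nu_k(S)=\sum_tS_{t,k}^{\,\nu}\,u_{t,k}^2\quad(\nu=0,1).
\]
Let $Z^x$ be the set of $S$ at which $W_x(S)$ is almost surely constant. Let $Z_\nu$ be the set at which all of $F_1^\nu(S),\dots,F^\nu_N(S)$ are almost surely constant. Each of these sets $Z$ has three properties.
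\begin{itemize}
\item[(Z1)] $Z$ is the common zero set of homogeneous polynomials of degree at most three. These are the differences of two polynomials in the support of the relevant law.
\item[(Z2)] $M_BZ\subseteq Z$ for every $B$. This follows by conditioning on the first batch.
\item[(Z3)] If $\eta>\eta_0$ and $Z\ne\{0\}$, then $v\in Z$. Indeed, $Z$ spans $\R^N$ by (Z2) and Lemma \ref{lem:prod}. So some $S\in Z$ is not orthogonal to $v$, and $\rho^{-n}M_{B_*}^nS\in Z$ tends to a nonzero multiple of $v$.
\end{itemize}

\begin{lemma}\label{lem:random}
For $\nu=0,1$, the set $Z_\nu$ lies in a finite union of hyperplanes. If $\eta>\eta_0$, then $Z_\nu=\{0\}$.
\end{lemma}

\begin{proof}
Fix $k$ and a polynomial $F$ in the support of the law of $F^\nu_k$. On $Z_\nu$, it equals the almost sure value of $F_k^\nu$. Conditioning on the first batch gives
\begin{equation}\label{eq:cob}
F(S)=F(M_BS)+S_k^{\,\nu}\big((M_BS)_k-S_k\big)^2\qquad(S\in Z_\nu).
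\end{equation}

Let $P$ be any polynomial of degree at most three. By (R1), $P(M_B^nS)$ equals $P(P_BS)$ plus a combination of geometric sequences whose ratios differ from $1$. So if $P(M_B^nS)$ is constant in $n$, then $P(S)=P(P_BS)$. Applied to the polynomials in (Z1), this gives $P_BZ_\nu\subseteq Z_\nu$. If $k\notin B$, the last term of \eqref{eq:cob} vanishes, and we also get $F(P_BS)=F(S)$ on $Z_\nu$. In that case $P_B$ preserves the $k$th coordinate.

Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges \cite{halp}. Apply this to all $P_B$ with $k\notin B$. Since $b<N$, these batches cover every index other than $k$, so the intersection is the line through $G^{-1}e_k$. The limit point has $k$th coordinate $S_k$ and therefore equals $S_kG^{-1}e_k/(G^{-1})_{kk}$. By homogeneity, there is a real number $\sigma$ with $F(S)=\sigma S_k^{\nu+2}$ on $Z_\nu$.

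Now take $B\ni k$ in \eqref{eq:cob}. With $u=-\eta(GS)_k$,
\[
\sigma(S_k+u)^{\nu+2}-\sigma S_k^{\nu+2}+S_k^{\,\nu}u^2=0\qquad(S\in Z_\nu).
\]
This binary form in $(S_k,u)$ is nonzero. Indeed, its coefficient of $S_k^{\nu+1}u$ is $(\nu+2)\sigma$, and it equals $S_k^\nu u^2$ if $\sigma=0$. Hence, for $S\in Z_\nu$, the pair $(S_k,(GS)_k)$ lies on one of at most three fixed lines through the origin. The two linear forms $S_k$ and $(GS)_k$ are independent because $G$ has positive entries. This proves the first claim.

Suppose that $\eta>\eta_0$ and $Z_\nu\ne\{0\}$, so that $v\in Z_\nu$. Choose $k\notin B_*$ and $B'\ni k$, and let $S=M_{B'}v\in Z_\nu$. Then $S_k=-\eta(Gv)_k\ne0$, and $S$ is not orthogonal to $v$ by (R2). Along the orbit $M_{B_*}^nS\in Z_\nu$, the $k$th coordinate stays equal to $S_k$, while $|(GM_{B_*}^nS)_k|\to\infty$. The pair therefore visits infinitely many lines, a contradiction.
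\end{proof}

\begin{lemma}\label{lem:anti}
Let $0<\alpha<\infty$. For almost every $x$ there are $c,C,\delta_0>0$ such that, for every $\delta_0$-trajectory and every $y\in\R$,
\[
\Pb\Big(\Big|y+\sum_tq_x(S_t,u_t)\Big|\ge c|S_0|^3,\ \ \sum_t|S_t|\le C|S_0|\Big)\ge c.
\]
\end{lemma}

\begin{proof}
We have $\eta>\eta_0$, so $v\notin Z_1$ by Lemma \ref{lem:random}. With positive probability, two independent linear trajectories from $v$ have different values of some $F^1_k$. By Lemma \ref{lem:ident}, they then have different values of $W_x$ for almost every $x$. Fubini's theorem gives $v\notin Z^x$ for almost every $x$. For such $x$, (Z3) gives $Z^x=\{0\}$.

There is then $c>0$ with $\Pb(|y+W_x(S)|>2c)\ge3c$ for all unit vectors $S$ and all $y$. Otherwise there would be unit vectors $S^{(n)}\to S$ and numbers $y_n$ with $y_n+W_x(S^{(n)})\to0$ in probability. Since $W_x(S^{(n)})\to W_x(S)$ almost surely, this would force $S\in Z^x$.

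By homogeneity we may assume $|S_0|=1$. By Lemma \ref{lem:pert}(a), for small $\delta_0$ and large $C$, each of the events $\{|\sum_tq_x(S_t,u_t)-W_x(S_0)|>c\}$ and $\{\sum_t|S_t|>C\}$ has probability at most $c$. The claim follows.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:tail} and \ref{prop:var}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
(a) The bound on $\Pb(\cA^c)$ follows from \eqref{eq:Umom} and Markov's inequality. Together, \eqref{eq:Umom} and Lemma \ref{lem:exp} give
\begin{equation}\label{eq:Dmom}
\E\big[|hD(x)|^{s/3}\,\mathbf 1_{\cA\cap\cG}\big]\le C\qquad(0<s<\alpha).
\end{equation}
Markov's inequality gives the tail bound, since $\Pb(\cG^c)$ is superpolynomially small.

(b) Choose $C_1$ so that $\cG_*=\{\Xi\le C_1,\ |S_0|\ge1/C_1\}$ has probability at least $1/2$. This is possible because $\cY\neq0$ for the centered model, and because of the independent Gaussian $a_0$ for the standard model. Fix $\theta_0\in\cG_*$, and take $x$ as in Lemma \ref{lem:anti}. Let $R=C_2\lambda^{1/3}$, where $C_2$ is a large constant. The other constants below do not depend on $C_2$.

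Apply Lemma \ref{lem:pert}(b) to $\tilde S$. With probability at least $cR^{-s'}$, we have $\tau=\tau_R\le C\log R$. On this event, $|\tilde S_\tau|\ge R/C_1$ and $|\tilde S_t|\le CR$ for $t\le\tau$. Given the past, $(\tilde S_{\tau+t})_t$ is again a $(C/\log h)$-trajectory. Apply Lemma \ref{lem:anti} to it, with $y$ equal to the sum of $q_x$ over the times before $\tau$. With total probability at least $cR^{-s'}$,
\[
\Big|\sum_{t\ge0}q_x(\tilde S_t,\tilde u_t)\Big|\ge cR^3\qquad\text{and}\qquad\tilde U\le CR\log R,
\]
where $\tilde u_t$ are the steps of $\tilde S$. Since $R\le C_2\sqrt h/\log^5h$, we have $\tilde U\le\ell$ for large $h$. So the run is lazy and coincides with $\tilde S$. By \eqref{eq:exp2},
\[
h|D(x)|\ge R^3\Big(c-C\frac{\log^2R}{R}-C\epsilon R\log^4R\Big).
\]
The second term in the bracket is at most $c/4$ when $C_2$ is large, and the third is $\cO(1/\log h)$. Hence $h|D(x)|\ge cR^3/2\ge\lambda$. We have shown that
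\begin{equation}\label{eq:cond}
\Pb\big(\cA,\ h|D(x)|\ge\lambda\mid\theta_0\big)\ge c\lambda^{-s'/3}\qquad(\theta_0\in\cG_*).
\end{equation}
Averaging over $\theta_0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
\emph{Upper bounds.} On $\cA$, \eqref{eq:move} gives $|\fsgd(x)-f_0(x)|\le C\ell\,\Xi$. So the contribution of $\cG^c$ to $\Vmb$ is superpolynomially small. The two runs share $\flin$, so $\fsgd_1-\fsgd_2=D_1-D_2$. Let $s<\alpha$ with $s\le6$. On $\cA\cap\cG$ we have $h|D|\le Ch^{3/2}$, and \eqref{eq:Dmom} gives
\[
\Vmb(x)\le Ch^{-2}\,(h^{3/2})^{2-s/3}=Ch^{1-s/2}.
\]
Likewise, $\min\{1,D^2\}\le|D|^{s/3}$ gives $\Vmb_{\mathrm{clip}}(x)\le Ch^{-s/3}+C\ell^{-s}\le Ch^{-s/3}$. Let $s\uparrow\alpha$ if $\alpha\le6$, and take $s=6$ otherwise.

\emph{Lower bounds for $\alpha<\infty$.} By \eqref{eq:Umom} and Lemma \ref{lem:exp}, there is $C_3\ge1$ with
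\begin{equation}\label{eq:typ}
\Pb\big(\cA,\ h|D(x)|\le C_3\mid\theta_0\big)\ge\tfrac12\qquad(\theta_0\in\cG_*).
\end{equation}
The runs are independent given $\theta_0$. Use \eqref{eq:cond} for one and \eqref{eq:typ} for the other. For $2C_3\le\lambda\le h^{3/2}/\log^{15}h$,
\[
\Pb\Big(\cA_1\cap\cA_2,\ |\fsgd_1(x)-\fsgd_2(x)|\ge\frac\lambda{2h}\Big)\ge c\lambda^{-s'/3}.
\]
For (a), take $\lambda=h^{3/2}/\log^{15}h$ for $\Vmb$ and $\lambda=h$ for $\Vmb_{\mathrm{clip}}$, and let $s'\downarrow\alpha$. For (b), take $\lambda=2C_3$.

\emph{Lower bound for $\alpha=\infty$.} Here we use the quadratic term of \eqref{eq:exp1}. Put
\[
\psi_{jk}=(\mu_x\nabla g_\cdot)\cdot H_{e_k}X_{e_j},\qquad \xi_{jk}=\epsilon\sum_i\psi_{jk}(\vartheta_i^0),\qquad A_{jk}(u)=\sum_{r<t}u_{r,j}u_{t,k}.
\]
That term equals $\sum_{j,k}\xi_{jk}A_{jk}(u)$ plus a term that depends on $u$ only through $\sum_tu_t$. Both main terms of \eqref{eq:exp1} are locally Lipschitz in $u$ for the norm $\sum_t|u_t|$, with tight constants. By Lemma \ref{lem:pert}(a), we may therefore replace the steps of each run by those of the linear trajectory from $S_0$, at a cost $o_p(1)$. The two linear step sequences $u,u'$ have the same sum $-S_0$.

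By the central limit theorem, $(S_0,\xi)$ converges to a Gaussian vector independent of the batches. So $h(\fsgd_1(x)-\fsgd_2(x))\mathbf 1_{\cA_1\cap\cA_2}$ converges in distribution to
\[
L=\sum_{j,k}\xi_{jk}\,d_{jk}+\big(\text{a function of }S_0\text{ and the batches}\big),\qquad d_{jk}=A_{jk}(u)-A_{jk}(u').
\]
By Fatou's lemma, it suffices to show that $L$ is not almost surely zero.

Given $S_0$ and the batches, $L$ is Gaussian. Its variance is at least the squared $L^2$ distance from $\sum d_{jk}\psi_{jk}$ to the span of the $g_{x_j}$. The latter functions are linear in $a$. So this distance is positive unless the coefficient of $a^3$,
\[
\sum_{j,k}d_{jk}(\tilde x_j\cdot\tilde x_k)\,\phi'(z_j)\phi''(z_k)\;\tilde x_k\cdot\Big(\phi'(w\cdot\tilde x)\tilde x-\sum_l\bar\cQ(x,\cX)_l\,\phi'(z_l)\tilde x_l\Big),
\]
vanishes identically. Let $x\notin\cX$, fix an index $k$, and choose $w_*$ so that also $w_*\cdot\tilde x\ne0$. By \eqref{eq:pole}, the only term of order $\zeta^{-4}$ along $w(\zeta)$ is a nonzero multiple of $d_{kk}\bar\cQ(x,\cX)_k$. It remains to show that this product is nonzero for some $k$ with positive probability.

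By \eqref{eq:ibp} with $V=X_{G^{-1}e_k}$, the function $x\mapsto\bar\cQ(x,\cX)_k$ is a constant plus a function of the kind in Lemma \ref{lem:inj}. It equals $1$ at $x_k$, so it is nonzero almost everywhere. Next, $2A_{kk}(u)=S_{0,k}^2-F_k^0(S_0)$. So if $S_0\notin Z_0$, some $d_{kk}$ is nonzero with positive probability. By Lemma \ref{lem:random}, $Z_0$ lies in a finite union of hyperplanes. For the standard model, the limiting $S_0$ has a density and avoids $Z_0$ almost surely. For the centered model, $S_0=-G^{-1}\cY$, which gives the stated condition on $\cY$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ens}}\label{app:ens}

Since $\gamma<\alpha/2$, Proposition \ref{prop:tail}(a) and a union bound show that $\cA\cap\cG$ holds for all members with probability tending to one. On $\cG$,
\[
\flin(x)-\bar\cQ(x,\cX)\cY=
\begin{cases}
\mu_xf(\cdot,\theta_0)+\cO(\epsilon\Xi^2)&\text{for the standard model},\\
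\mu_x\Theta_{\theta_0}(\cdot,\cX)G^{-1}\cY+\cO(\epsilon^2\Xi^2)&\text{for the centered model}.
\end{cases}
\]
The main terms have mean zero and variances $\V^a(x)$ and $\V^c(x)$. Their fourth moments are $\cO(1)$ and $\cO(h^{-2})$. Since $K\to\infty$, Chebyshev's inequality gives $\hat\V[\flin(x)]\to\V^a(x)$ in the first case and $h\hat\V[\flin(x)]\to h\V^c(x)$ in the second.

Let $D_1,\dots,D_K$ be the members' values of $D(x)$. For $s<\alpha$ with $s\le6$, we have $(\sum_iD_i^2)^{s/6}\le\sum_i|D_i|^{s/3}$. So \eqref{eq:Dmom} gives
\begin{equation}\label{eq:up}
\hat\V[D]=\cO_p\big(h^{-2}K^{6/s-1}\big).
\end{equation}

Conversely, let $\alpha<s'<s''<\infty$ and $\lambda=K^{3/s''}$. This $\lambda$ lies in the range of Proposition \ref{prop:tail}(b), because $\gamma<\alpha/2$. Also $K\lambda^{-s'/3}\to\infty$. So with probability tending to one, some member has $h|D_i|\ge\lambda$. By \eqref{eq:typ}, another has $h|D_j|\le C_3$. Then
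\begin{equation}\label{eq:low}
\hat\V[D]\ge\frac{(D_i-D_j)^2}{2K}\ge c\,h^{-2}K^{6/s''-1}.
\end{equation}

The empirical standard deviation is a seminorm, and $\fsgd=\flin+D$. If $\omega<1$ for the centered model, or $\omega<2$ for the standard model, take $s$ close to $\min\{\alpha,6\}$ in \eqref{eq:up}. Then $\hat\V[D]$ is $o_p(1/h)$, respectively $o_p(1)$, and the limit is that of the linearized ensemble. If $\omega>1$, respectively $\omega>2$, take $s''$ close to $\alpha$ in \eqref{eq:low}. Then $h\hat\V[D]$, respectively $\hat\V[D]$, tends to infinity, and so does the corresponding quantity for $\fsgd$. \qed

\end{document}
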